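\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SARSA}{\textsf{SARSA}}

\title{Convergence Thresholds for $Q$-Learning and SARSA\\
with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $Q$-learning and {\SARSA} with linear function approximation on general
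state spaces, and strengthen both convergence theorems of \citet{MMR}. For
$Q$-learning, we determine the exact discount factor up to which the algorithm
converges for every reward and every basis of the approximation space. For
{\SARSA}, we prove convergence under a bound on the Lipschitz constant of the
policy that does not depend on the discount factor $\gamma$. When the features
span the constants, earlier bounds vanish like $(1-\gamma)^2$. Our bound covers
problems with several fixed points. We also show that {\SARSA}, without
projection, is bounded with probability 1 under any exploring policy, continuous
or not.
\end{abstract}

\section{Introduction}

The behavior of value-based control algorithms under function approximation is one
of the oldest problems in the theory of reinforcement learning \citep{Sutton99}.
Two basic results are due to \citet{MMR}, whose paper we cite in its corrected 2026
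version. The first states that $Q$-learning converges if the feature second moments
of the learning policy dominate those of every greedy policy by a factor larger
than $2\gamma^2$. The second, their main result, states that {\SARSA} converges on
a finite state space if the Lipschitz constant $C$ of the policy is small enough.

We improve both results. For $Q$-learning we replace the sufficient condition by an
exact threshold, and deduce that the best constant in the domination condition is
$1$ instead of $2$. For {\SARSA}, the proof of \citet{MMR} needs
$C=O((1-\gamma)^2)$, and so in general does the later analysis of a projected
algorithm by \citet{Zou19}. We prove convergence for $C\le C_0$, where $C_0$ is
explicit and \emph{independent of $\gamma$}, on an arbitrary state space and without
projection. The fixed point need not be unique in this range, so no contraction
argument can give the result. We show instead that the long-run dynamics are
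confined to a curve, along which the iterates cannot oscillate.

Section~\ref{sec:mdp} fixes the setting. Section~\ref{sec:main} states and proves
the results, first for $Q$-learning and then for {\SARSA}.
Section~\ref{sec:disc} discusses the assumptions and earlier work.
Four auxiliary lemmas are proved in the appendix.

\section{Markov Decision Problems}\label{sec:mdp}

Consider a measurable state space $\X$, a finite action set $\A$, transition
kernels $\mathsf P_a$, a reward with $|r(x,a,y)|\le R$ for some $R>0$, and a
discount factor $\gamma\in[0,1)$. All functions are assumed measurable. The optimal
$Q$-function $Q^*$ is the unique bounded fixed point of the operator
\[
(\bH Q)(x,a)=\int\Big(r(x,a,y)+\gamma\max_{b}Q(y,b)\Big)\mathsf P_a(x,dy),
\]
which is a $\gamma$-contraction in the supremum norm.

We write $z=(x,a)$ and $z'=(y,b)$ for consecutive state-action pairs. A stationary
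policy $\pi$ induces the kernel
$K_\pi(z,dy\times\{b\})=\mathsf P_a(x,dy)\pi(y,b)$. The Euclidean norm is
$|\cdot|$, and $\|m\|_1$ is the total mass of the variation of a signed measure
$m$.

Fix features $\phi:\X\times\A\to\R^M$ with $|\phi|\le1$. This normalization only
rescales the parameter and the step sizes. Put
\[
Q_\theta=\phi^\top\theta,\qquad V_\theta(y)=\max_bQ_\theta(y,b),\qquad
\Q=\{Q_\theta:\theta\in\R^M\}.
\]
We call $\pi$ \emph{regular} if $K_\pi$ has an invariant probability $\mu_\pi$ with
$\sup_z\|K_\pi^n(z,\cdot)-\mu_\pi\|_1\to0$, and
$\Sigma_\pi=\int\phi\phi^\top d\mu_\pi$ is positive definite. This follows from the
standing assumptions of \citet{MMR}: a uniformly ergodic chain and linearly
independent features. Under $\E_\pi$ we take $z\sim\mu_\pi$ and
$z'\sim K_\pi(z,\cdot)$. The common law of $x$ and $y$ is denoted by $\mu_X$.

\subsection{The Algorithms}

Given a trajectory $z_t=(x_t,a_t)$ with rewards $r_t=r(x_t,a_t,x_{t+1})$, the
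$Q$-learning and {\SARSA} updates are, respectively,
\begin{align}
\theta_{t+1}&=\theta_t+\alpha_t\phi(z_t)
 \big(r_t+\gamma V_{\theta_t}(x_{t+1})-Q_{\theta_t}(z_t)\big),\label{eq:QL}\\
\theta_{t+1}&=\theta_t+\alpha_t\phi(z_t)
 \big(r_t+\gamma Q_{\theta_t}(z_{t+1})-Q_{\theta_t}(z_t)\big).\label{eq:SARSA}
\end{align}
We write either one as $\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t,z_{t+1})$. In
both cases $F$ is $2$-Lipschitz in $\theta$ and $|F|\le R+2|\theta|$. The history
up to $(z_t,\theta_t)$ is $\F_t$. Throughout, the step sizes are deterministic and
nonnegative, with
\[
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.
\]

\section{Reinforcement Learning with Linear Function Approximation}\label{sec:main}

\subsection{The Critical Discount Factor of $Q$-Learning}

Let the actions be drawn from a fixed regular policy $\pi$, with $\pi(x,a)>0$ for
all $a$ and $\mu_X$-almost all $x$. The mean update
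$f(\theta)=\E_\pi[F(\theta,z,z')]$ vanishes exactly at the solutions of the
projected Bellman equation
\begin{equation}\label{eq:PBE}
Q_\theta=\Pi_\Q\bH Q_\theta,
\end{equation}
where $\Pi_\Q$ is the orthogonal projection onto $\Q$ in $L^2(\mu_\pi)$.

Let $\Theta$ be the set of $\theta$ such that, for $\mu_X$-almost every $y$, all
actions maximizing $Q_\theta(y,\cdot)$ have the same feature vector. We denote this
vector by $\phi^\theta(y)$. For each $y$, ties between distinct vectors occur only
on finitely many hyperplanes. By Fubini's theorem, $\Theta$ therefore has full
Lebesgue measure. For $\theta\in\Theta$, define
\[
B(\theta)=\E_\pi[\phi(z)\phi^\theta(y)^\top],\qquad
J(\theta)=\gamma B(\theta)-\Sigma_\pi,\qquad
\Sigma^*_\pi(\theta)=\E_\pi[\phi^\theta(y)\phi^\theta(y)^\top],
\]
and set
\[
\rho=\sup_{\theta\in\Theta}\ \sup_{v\ne0}\
\frac{v^\top B(\theta)v}{v^\top\Sigma_\pi v}.
\]
The number $\rho$ depends on the kernels, on $\pi$ and on the space $\Q$. It does
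not depend on the reward, on $\gamma$, or on the basis chosen for $\Q$.

\begin{theorem}\label{thm:Q}
The following hold for the algorithm \eqref{eq:QL}.
\begin{enumerate}
\item[(a)] Suppose that, for some $h>0$ and some norm on $\R^M$, the induced matrix
norm satisfies
\begin{equation}\label{eq:norm}
\sup_{\theta\in\Theta}\|I+hJ(\theta)\|<1.
\end{equation}
Then, for every bounded reward, \eqref{eq:PBE} has a unique solution $\theta^*$,
and $\theta_t\to\theta^*$ with probability 1 (w.p.1) from every $\theta_0$.
\item[(b)] If $\gamma\rho<1$, then \eqref{eq:norm} holds in every basis of $\Q$,
and
\[
\|Q_{\theta^*}-Q^*\|_{L^2(\mu_\pi)}\le
\Big(1+\frac{1+\gamma}{1-\gamma\rho}\Big)\inf_\theta\|Q_\theta-Q^*\|_\infty.
\]
\item[(c)] If $\gamma\rho>1$, there are a basis of $\Q$ with $|\phi|\le1$, a bounded
reward and a parameter $\theta^\circ$ with $Q_{\theta^\circ}=Q^*$, having the
following properties. The algorithm started at $\theta^\circ$ stays there. However,
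if all $\alpha_t<1/2$, then $\mathbb P(\theta_t\to\theta^\circ)=0$ for
Lebesgue-almost every $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By dominated convergence, the Lipschitz map $f$ is differentiable at each
$\theta\in\Theta$, with derivative $J(\theta)$. For almost every pair
$(\theta,\theta')$, almost all of the segment joining them lies in $\Theta$, and
then
\begin{equation}\label{eq:segment}
f(\theta)-f(\theta')=\int_0^1J\big(\theta'+s(\theta-\theta')\big)(\theta-\theta')\,ds.
\end{equation}
The inequalities that we derive from \eqref{eq:segment} extend to all pairs by
continuity.

(a) Any norm can be approximated, within a factor arbitrarily close to $1$, by one
of the form $(\sum_i(l_i^\top v)^{2k})^{1/2k}$ with finitely many $l_i$. We may thus
assume that the norm in \eqref{eq:norm} is smooth away from $0$. By
\eqref{eq:segment}, the map $\theta\mapsto\theta+hf(\theta)$ is a contraction, so
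$f$ has a unique zero $\theta^*$. The function $L(\theta)=\|\theta-\theta^*\|^2$ is
convex and has a Lipschitz gradient. For some $c>0$,
\[
\nabla L(\theta)^\top f(\theta)\le\frac{L(\theta+hf(\theta))-L(\theta)}{h}
\le-cL(\theta).
\]

Let $\Lambda=\log(1+L)$ and $g=\nabla\Lambda^\top F$. The gradient of $\Lambda$ is
$O((1+|\theta|)^{-1})$, and its Hessian, away from $\theta^*$, is
$O((1+|\theta|)^{-2})$. Also $|\theta_{t+1}-\theta_t|=O(\alpha_t(1+|\theta_t|))$.
It follows that $g$ is bounded, that
$\|g(\theta_{t+1},\cdot)-g(\theta_t,\cdot)\|_\infty=O(\alpha_t)$, and that
\[
\Lambda(\theta_{t+1})=\Lambda(\theta_t)+\alpha_tg(\theta_t,z_t,z_{t+1})+O(\alpha_t^2).
\]
By Lemma~\ref{lem:avg}, $Y_t=\Lambda(\theta_t)$ satisfies
$Y_{t+1}\le Y_t-c\alpha_t(1-e^{-Y_t})+e_t$, where $\sum_te_t$ converges w.p.1.
Lemma~\ref{lem:det} gives $Y_t\to0$.

(b) The matrices $J(\theta)$ are bounded and satisfy
$v^\top J(\theta)v\le-(1-\gamma\rho)v^\top\Sigma_\pi v$. Hence \eqref{eq:norm}
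holds for the Euclidean norm and small $h$. With norm and inner product in
$L^2(\mu_\pi)$, \eqref{eq:segment} also gives
\[
(1-\gamma\rho)\|Q_\theta-Q_{\theta^*}\|^2\le-(\theta-\theta^*)^\top f(\theta)
=\langle Q_\theta-Q_{\theta^*},\,Q_\theta-\bH Q_\theta\rangle.
\]
Since $\|Q_\theta-\bH Q_\theta\|_\infty\le(1+\gamma)\|Q_\theta-Q^*\|_\infty$, the
error bound follows from the Cauchy--Schwarz and triangle inequalities.

(c) Choose $\theta^\circ\in\Theta$ and $v$ with $v^\top J(\theta^\circ)v>0$. For
small $\eta>0$, the matrix $(vv^\top+\eta I)J(\theta^\circ)$ has positive trace.
Take $T$ of Euclidean operator norm at most $1$ such that $T^\top T$ is a positive
multiple of $vv^\top+\eta I$. Replacing $\phi$ by $T\phi$ and $\theta^\circ$ by
$T^{-\top}\theta^\circ$ replaces $J(\theta^\circ)$ by $TJ(\theta^\circ)T^\top$. In
the new basis, therefore, $\operatorname{tr}J(\theta^\circ)>0$.

Set $r(x,a,y)=Q_{\theta^\circ}(x,a)-\gamma V_{\theta^\circ}(y)$. Then
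$Q^*=Q_{\theta^\circ}$ and $F(\theta^\circ,\cdot,\cdot)=0$. For $\delta>0$, let
\[
\ell(z,z')=\min\big\{\phi(z)^\top(\gamma\phi(y,a')-\phi(z)):
a'\in\A,\ Q_{\theta^\circ}(y,a')\ge V_{\theta^\circ}(y)-2\delta\big\}.
\]
We have $|\ell|\le2$, and $\E_\pi[\ell]\to\operatorname{tr}J(\theta^\circ)$ as
$\delta\to0$. Fix $\delta$ with $\E_\pi[\ell]>0$ and write
$\ell_t=\ell(z_t,z_{t+1})$. By Lemma~\ref{lem:avg},
$\sum_t\alpha_t\ell_t=+\infty$ w.p.1. As $\sum_t\alpha_t^2<\infty$, this gives
\begin{equation}\label{eq:prod}
\prod_{t\ge j}(1+\alpha_t\ell_t)=\infty\qquad\text{for every }j.
\end{equation}

The trajectory $(z_t)$ does not depend on $\theta_0$. Fix one that satisfies
\eqref{eq:prod}. Since $\alpha_t<1/2$, each update map
$G_t(\theta)=\theta+\alpha_tF(\theta,z_t,z_{t+1})$ is a piecewise affine,
bi-Lipschitz bijection of $\R^M$. Let $D$ be the closed ball of radius $\delta$
about $\theta^\circ$. An action $a'$ that is greedy for some $\theta\in D$ is among
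those in the definition of $\ell$. So, almost everywhere on $D$, the Jacobian
determinant of $G_t$ is
\[
1+\alpha_t\phi(z_t)^\top\big(\gamma\phi(x_{t+1},a')-\phi(z_t)\big)
\ge1+\alpha_t\ell_t>0.
\]
Let $E_j$ be the closed set of values of $\theta_j$ whose orbit stays in $D$ from
time $j$ on. By the change of variables formula,
\[
\operatorname{vol}(D)\ge\operatorname{vol}(E_j)\prod_{t=j}^k(1+\alpha_t\ell_t)
\qquad\text{for all }k\ge j.
\]
Thus $E_j$ is null, and so is its preimage under $G_{j-1}\circ\dots\circ G_0$. Every
$\theta_0$ whose orbit converges to $\theta^\circ$ lies in one of these countably
many preimages. Fubini's theorem completes the proof.
\end{proof}

In case (c) the optimal $Q$-function is exactly representable, yet no point is the
almost sure limit from all initial conditions. Consequently, \emph{any} criterion
for global convergence that is independent of the reward and of the basis must
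imply $\gamma\rho\le1$. One such criterion is the condition
$\Sigma_\pi\ge2(1+\eta)\gamma^2\Sigma_\pi^*(\theta)$, $\eta>0$, of
\citet[Theorem~1]{MMR}. We can now give its optimal form.

\begin{corollary}\label{cor:one}
If $\Sigma_\pi\ge\gamma^2\Sigma^*_\pi(\theta)$ for all $\theta\in\Theta$, then
$\gamma\rho<1$, so $Q$-learning converges w.p.1. Conversely, for any
$c,\gamma\in(0,1)$ there is a finite problem in which
$\Sigma_\pi\ge c\gamma^2\Sigma^*_\pi(\theta)$ for all $\theta$, however ties are
broken, and $Q$-learning diverges w.p.1.
\end{corollary}

\begin{proof}
Suppose that the first condition holds and $\gamma\rho\ge1$. Choose
$\vartheta_j\in\Theta$ and $v_j\to v$ with $v_j^\top\Sigma_\pi v_j=1$ and
$\liminf_j\gamma v_j^\top B(\vartheta_j)v_j\ge1$. Then
\[
\E_\pi\big[(Q_{v_j}(z)-\gamma\phi^{\vartheta_j}(y)^\top v_j)^2\big]
\le2-2\gamma v_j^\top B(\vartheta_j)v_j,
\]
so the left side tends to $0$. Passing to an almost surely convergent subsequence,
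we get $|Q_v(z)|\le\gamma\max_b|Q_v(y,b)|$ almost surely. Because $\pi$ gives
positive probability to every action, this implies
$\|Q_v\|_{L^\infty(\mu_\pi)}\le\gamma\|Q_v\|_{L^\infty(\mu_\pi)}$. Hence $Q_v=0$
almost everywhere, contradicting $v^\top\Sigma_\pi v=1$.

For the converse, let $p=c\gamma^2$ and $\X=\{0,\dots,n\}$. One action is taken with
probability $p$, moves $i$ to $i+1$ modulo $n+1$, and has the scalar feature
$p^{(n-i)/2}$. The other action moves to $0$ and has feature $0$. Then
$\mu_X(i)=p^i/Z$ for a normalizing constant $Z$, and
\[
\Sigma_\pi=\frac{(n+1)p^{n+1}}Z,\qquad
\Sigma_\pi^*(\theta)\le\frac{\Sigma_\pi}p,\qquad
B(1)\ge\frac{np^{n+1/2}}Z.
\]
The stated domination holds, and $J(1)>0$ as soon as $n/(n+1)>\sqrt c$. Take $r=0$,
$\theta_0>0$ and $\alpha_t<1/2$. Then $\theta_{t+1}=(1+\alpha_t\ell_t)\theta_t$,
where $\ell_t=\phi(z_t)(\gamma V_1(x_{t+1})-\phi(z_t))$ has stationary mean $J(1)$.
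As in \eqref{eq:prod}, $\theta_t\to\infty$ w.p.1.
\end{proof}

The condition $\gamma\rho<1$ can be much weaker than even this optimal domination
condition. Let $\X=\A=\{-1,0,1\}$, and choose each of the actions $\pm1$ with
probability $p/2$, where $0<p<1$. From state $0$ the next state equals the action,
and from $\pm1$ it is $0$. Let $\phi(0,a)=a\sqrt p$ and $\phi(\pm1,a)=a$. By symmetry
$B(\theta)=0$, so $Q$-learning converges for every $\gamma<1$. However,
$\Sigma_\pi^*(\theta)=\Sigma_\pi/p$, so domination fails for $\gamma>\sqrt p$.
Moreover, the policy $b=y$, which is not greedy for any $\theta\ne0$, has
$\E_\pi[\phi(z)\phi(y,y)]=\Sigma_\pi/(2\sqrt p)$. For $\gamma>2\sqrt p$ this also
violates the criterion of \citet{LeeLim26}, which requires stability for all
deterministic policies.

\subsection{{\SARSA} with a Discount-Free Threshold}

Fix $\eps\in(0,1]$ and assume that some policy is regular. A rule for selecting
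actions is \emph{$\eps$-soft} if
\[
\mathbb P(a_{t+1}=b\mid\F_t,x_{t+1})\ge\eps/|\A|\qquad\text{for all $t$ and $b$}.
\]
The rule may be discontinuous in $\theta_t$, as the $\eps$-greedy rule is, and may
depend on the whole history. By Lemma~\ref{lem:const}, there are $n\ge1$ and
$\lambda>0$ such that, under every $\eps$-soft rule,
\begin{equation}\label{eq:PE}
\E\big[\phi(z_{t+n})\phi(z_{t+n})^\top\mid\F_t\big]\ge\lambda I.
\end{equation}

We begin with boundedness. Even for a Lipschitz policy, one update may change the
policy by an amount of order $\alpha_t|\theta_t|$. We cannot treat the policy as
slowly varying until $\theta_t$ is known to be bounded, so we use a pathwise
argument.

\begin{theorem}\label{thm:bounded}
Let the step sizes be nonincreasing. Under any $\eps$-soft rule, the iterates
\eqref{eq:SARSA} satisfy, w.p.1,
\[
\limsup_{t\to\infty}|\theta_t|\le\frac{R}{(1-\gamma)\sqrt\lambda}.
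\]
\end{theorem}

\begin{proof}
Put $W_t=1+|\theta_t|^2$, $v_t=\theta_t/\sqrt{W_t}$ and $\chi_t=\phi(z_t)^\top v_t$.
Since $|\theta_{t+1}-\theta_t|\le(R+2)\alpha_t\sqrt{W_t}$, we have
$|v_{t+1}-v_t|=O(\alpha_t)$ with a deterministic constant. In particular
$\phi(z_{t+1})^\top v_t=\chi_{t+1}+O(\alpha_t)$. Using $\log(1+s)\le s$, we obtain
\begin{align*}
\log W_{t+1}-\log W_t
&\le2\alpha_t\chi_t\Big(\frac{r_t}{\sqrt{W_t}}+\gamma\chi_{t+1}-\chi_t\Big)
 +O(\alpha_t^2)\\
&\le\alpha_t\Big(\frac{R^2}{(1-\gamma)W_t}-(1-\gamma)\chi_t^2\Big)
 +\gamma\alpha_t(\chi_{t+1}^2-\chi_t^2)+O(\alpha_t^2).
\end{align*}
The second line uses $2\chi_t\chi_{t+1}\le\chi_t^2+\chi_{t+1}^2$ and
$2\chi_tr_t/\sqrt{W_t}\le(1-\gamma)\chi_t^2+R^2/((1-\gamma)W_t)$. As $|\chi_t|\le1$,
the series $\sum_t\alpha_t(\chi_{t+1}^2-\chi_t^2)$ converges by Dirichlet's test.

Next let $S_t=(\phi(z_t)^\top v_{t-n})^2$, so that $\chi_t^2=S_t+O(\alpha_{t-n})$.
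By \eqref{eq:PE},
\[
\E[S_t\mid\F_{t-n}]\ge\lambda|v_{t-n}|^2=\lambda(1-1/W_t)+O(\alpha_{t-n}).
\]
The series $\sum_t\alpha_t(S_t-\E[S_t\mid\F_{t-n}])$ converges w.p.1, because each
residue class of $t$ modulo $n$ contributes an $L^2$-bounded martingale. Hence
$Y_t=\log W_t$ satisfies $Y_{t+1}\le Y_t-\alpha_tH(Y_t)+e_t$, where $\sum_te_t$
converges and
\[
H(Y)=(1-\gamma)\lambda(1-e^{-Y})-\frac{R^2e^{-Y}}{1-\gamma}.
\]
This function is increasing and vanishes when $e^Y-1=R^2/((1-\gamma)^2\lambda)$.
Lemma~\ref{lem:det} concludes the proof.
\end{proof}

From now on, $a_{t+1}$ is drawn from $\pi_{\theta_t}(x_{t+1},\cdot)$, where the
policies $\pi_\theta$ are $\eps$-soft and
\[
\sup_x\|\pi_\theta(x,\cdot)-\pi_{\theta'}(x,\cdot)\|_1\le C|\theta-\theta'|.
\]
We abbreviate the subscript $\pi_\theta$ to $\theta$. The mean update is
$f(\theta)=\bA_\theta\theta+\bb_\theta$, where
\[
\bA_\theta=\E_\theta\big[\phi(z)(\gamma\phi(z')-\phi(z))^\top\big],\qquad
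\bb_\theta=\E_\theta[\phi(z)r(x,a,y)].
\]
Its zeros are the \emph{fixed points} of {\SARSA}.

By Lemma~\ref{lem:const}, all stationary $\eps$-soft policies are regular, and their
invariant measures have the same null sets. The space
\[
\N=\{v:Q_v\text{ is almost everywhere constant}\}
\]
has dimension at most one, by linear independence of the features. If $\N\ne\{0\}$,
let $u\in\N$ be the unit vector for which $Q_u$ equals a positive constant, and call
this constant $q\in(0,1]$. This is the case for tabular features, state
aggregation, tile coding, or any basis with a bias term. If $\N=\{0\}$, put $u=0$ and
$q=1$. Every vector can be written as
\[
v=w+\xi u,\qquad w\perp\N,\quad\xi=u^\top v.
\]
Lemma~\ref{lem:const} also provides an integer $\tau\ge1$ and a number
$\sigma\in(0,1]$ such that, for every stationary $\eps$-soft $\pi$,
\begin{align}
\|K_\pi^\tau(z_1,\cdot)-K_\pi^\tau(z_2,\cdot)\|_1&\le1
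 &&\text{for all }z_1,z_2,\label{eq:tau}\\
\tfrac14\E_\pi\big[(Q_w(z)-Q_w(z'))^2\big]&\ge\sigma|w|^2
 &&\text{for all }w\perp\N.\label{eq:sigma}
\end{align}
The constants $q,\tau,\sigma$ depend only on the kernels, the features and $\eps$.
\emph{None of them depends on $\gamma$.}

Finally, call the family $\pi_\theta$ \emph{shift-invariant} if, for all $\theta$ and
$\xi$, the policies $\pi_{\theta+\xi u}$ and $\pi_\theta$ agree at almost every
state. The following is our main result.

\begin{theorem}\label{thm:SARSA}
Let the step sizes be nonincreasing, and suppose that
\[
C\le C_0:=\frac{q^2\sigma^2}{300\,\tau R}.
\]
Then the following hold for \eqref{eq:SARSA}, for every $\gamma\in[0,1)$ and every
initial condition.
\begin{enumerate}
\item[(a)] W.p.1, the iterates are bounded, and their set of limit points is either
one fixed point or an arc of fixed points.
\item[(b)] If $\sum_t\alpha_t^{3/2}<\infty$, or if the set of fixed points contains
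no arc, then $\theta_t$ converges w.p.1 to a fixed point.
\item[(c)] If the family is shift-invariant, or if $C\le(1-\gamma)C_0$, then the
fixed point is unique and $\theta_t$ converges to it w.p.1.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: structure of the mean update.}
Let $m_\theta=\E_\theta[\phi(z)]$, and let $\bD_\theta$ be the cross-covariance
matrix of $\phi(z)$ and $\phi(z)-\gamma\phi(z')$. Since $z$ and $z'$ have the same
law,
\begin{equation}\label{eq:A}
\bA_\theta=-\bD_\theta-(1-\gamma)m_\theta m_\theta^\top,\qquad
\bD_\theta u=\bD_\theta^\top u=0,\qquad
m_\theta^\top v=m_\theta^\top w+q\xi
\end{equation}
for $v=w+\xi u$. Also $|m_\theta|\le1$. The variance of $Q_w(z)$ is at least the
left side of \eqref{eq:sigma}, so
\begin{equation}\label{eq:D}
w^\top\bD_\theta w=(1-\gamma)\operatorname{Var}_\theta Q_w(z)
+\tfrac\gamma2\E_\theta\big[(Q_w(z)-Q_w(z'))^2\big]\ge\sigma|w|^2.
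\end{equation}

Define the compact convex set
\[
\K=\{w+\xi u:\ R+2|w|+(1-\gamma)q|\xi|\le12R/\sigma\}.
\]
If $\theta'\in\K$, then $|F(\theta',z,z')|\le12R/\sigma$ almost surely under every
$\E_\theta$. For any $\theta$ and $\theta'$,
\begin{equation}\label{eq:diff}
f(\theta)-f(\theta')=\bA_\theta(\theta-\theta')+\bp,\qquad
\bp=(\E_\theta-\E_{\theta'})[F(\theta',z,z')].
\end{equation}
Lemma~\ref{lem:pert} shows that $\bA_\theta$, $\bb_\theta$ and $f$ are locally
Lipschitz in $\theta$. It also shows that, whenever $\theta'\in\K$,
\begin{equation}\label{eq:p}
|\bp|\le\iota|\theta-\theta'|,\qquad
\iota:=\frac{36\tau RC}{\sigma}\le\frac{q^2\sigma}8.
\end{equation}

\emph{Step 2: the limit set.}
Write $\theta_{t+1}=\theta_t+\alpha_t(f(\theta_t)+\zeta_t)$. By
Theorem~\ref{thm:bounded}, it suffices to work on the event
$\{\sup_t|\theta_t|\le k\}$ for a fixed integer $k$. Apply Lemma~\ref{lem:avg} to
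$g(\theta,\cdot)=F(\Pi_k\theta,\cdot)$, where $\Pi_k$ is the projection onto the ball
of radius $k$. On our event we obtain
\begin{equation}\label{eq:noise}
\alpha_t\zeta_t=Z_{t+1}+U_t-U_{t+1}+O(\alpha_t^2).
\end{equation}
Here $(Z_t)$ is a martingale difference sequence, and $|Z_{t+1}|+|U_t|\le c\alpha_t$
everywhere, with $c$ deterministic. In particular $\sum_t\alpha_t\zeta_t$ converges.

We use the following consequence of \citet[Theorem~1.2]{Benaim96}. Suppose that $f$
is locally Lipschitz, $\alpha_t\downarrow0$, $\sum_t\alpha_t=\infty$, the iterates
are bounded, and $\sum_t\alpha_t\zeta_t$ converges. Then the set $\Omega$ of limit
points of $(\theta_t)$ is nonempty, compact, connected and invariant for
$\dot\theta=f(\theta)$. Invariance means that each point of $\Omega$ lies on a
solution contained in $\Omega$ for all positive and negative times.

We shall repeatedly use an elementary fact. If a smooth function attains its maximum
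over an invariant set at some point, then its derivative along the flow vanishes at
that point.

\emph{Step 3: the case $u=0$ or $1-\gamma>\sigma/2$.}
For $v=w+\xi u$, put $s=m_\theta^\top v$ and $N^2=|w|^2+s^2$. For any $\gamma$ we have
\begin{equation}\label{eq:N}
q|\xi|\le|s|+|w|,\qquad q^2|v|^2\le3N^2,\qquad\E_\theta[Q_v(z)^2]\le N^2.
\end{equation}
In the present case, \eqref{eq:A} and \eqref{eq:D} give
\[
-v^\top\bA_\theta v\ge\sigma|w|^2+(1-\gamma)s^2\ge\frac\sigma2N^2
\ge\frac{q^2\sigma}6|v|^2,
\]
where for $u=0$ we used $|s|\le|w|$. So $\bA_\theta$ is invertible. For
$v=-\bA_\theta^{-1}\bb_\theta$ we get $\sigma N^2/2\le v^\top\bb_\theta\le RN$. Hence
$2|w|+q|\xi|\le4N\le8R/\sigma$, and $v\in\K$. Brouwer's theorem, applied to
$\theta\mapsto-\bA_\theta^{-1}\bb_\theta$ on $\K$, gives a fixed point
$\theta^*\in\K$. By \eqref{eq:diff} and \eqref{eq:p},
\[
(\theta-\theta^*)^\top f(\theta)\le-\frac{q^2\sigma}{24}|\theta-\theta^*|^2
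\qquad\text{for all }\theta.
\]
Thus $\theta^*$ is the only fixed point. Maximizing $|\theta-\theta^*|^2$ over
$\Omega$ shows that $\Omega=\{\theta^*\}$. This proves the theorem in this case.

For the rest of the proof, $u\ne0$ and $1-\gamma\le\sigma/2$.

\emph{Step 4: every compact invariant set lies in $\K$.}
Let $W$ and $\Xi$ be the maxima of $|w|$ and of $(1-\gamma)q|\xi|$ over the points
$\theta=w+\xi u$ of such a set. At a maximizer of $|w|^2$,
\[
0=w^\top f(\theta)
=-w^\top\bD_\theta w-(1-\gamma)(m_\theta^\top w)(m_\theta^\top w+q\xi)+w^\top\bb_\theta
\le W(-\sigma W+\Xi+R).
\]
So $\sigma W\le R+\Xi$. A maximizer of $|\xi|$ maximizes $\xi$ or $-\xi$, and there
\begin{equation}\label{eq:mean}
0=u^\top f(\theta)=q\big(\E_\theta[r]-(1-\gamma)(m_\theta^\top w+q\xi)\big).
\end{equation}
So $\Xi\le R+\sigma W/2$. Together these give $W\le4R/\sigma$ and $\Xi\le3R$, and
therefore $R+2W+\Xi\le12R/\sigma$.

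\emph{Step 5: $\Omega$ is a Lipschitz graph.}
For $\theta,\theta'\in\Omega$, write $\theta-\theta'=w+\xi u$ and put
$d=|w|^2-\xi^2$. Let both points follow the flow. By Step~4 we may use \eqref{eq:p},
so
\begin{align*}
\tfrac12\dot d&=(w-\xi u)^\top\big(\bA_\theta(w+\xi u)+\bp\big)\\
&\le-\sigma|w|^2-(1-\gamma)\big((m_\theta^\top w)^2-q^2\xi^2\big)
 +\tfrac\sigma8(|w|^2+\xi^2)\\
&\le-\tfrac{7\sigma}8|w|^2+\tfrac{5\sigma}8\xi^2\ \le\ -\tfrac{5\sigma}8d.
\end{align*}
At a maximizer of $d$ over $\Omega\times\Omega$ we have $\dot d=0$. Hence $d\le0$ on
$\Omega\times\Omega$. Since $\Omega$ is compact and connected,
\[
\Omega=\{\omega(\xi):\xi\in I\},\qquad\omega(\xi)=\bar w(\xi)+\xi u,
\]
where $I$ is a compact interval and $\bar w:I\to\N^\perp$ is $1$-Lipschitz.

\emph{Step 6: proof of (a).}
If $I$ is a point, then $\Omega$ is one invariant point, hence a fixed point.
Otherwise, suppose that $u^\top f(\omega(\xi))>0$ for some $\xi\in I$. By continuity
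this holds on a nondegenerate interval $[\xi^-,\xi^+]$ in the interior of $I$. Put
$\xi_t=u^\top\theta_t$. For large $t$ we have $u^\top f(\theta_t)>0$ whenever
$\xi_t\in[\xi^-,\xi^+]$, because every limit point of such iterates lies in
$\omega([\xi^-,\xi^+])$.

Both endpoints of $I$ are limit points of $\xi_t$. So there are arbitrarily late
times $i<j$ with $\xi_i>\xi^+$, $\xi_j<\xi^-$, and $\xi_t\in[\xi^-,\xi^+]$ for
$i<t<j$. For these times,
\[
\xi^--\xi^+>\xi_j-\xi_i\ge\alpha_iu^\top f(\theta_i)
+\sum_{t=i}^{j-1}\alpha_tu^\top\zeta_t.
\]
The right side tends to $0$ as $i\to\infty$, a contradiction. Negative values of
$u^\top f$ are excluded in the same way.

Thus $\xi$ is constant along each solution in $\Omega$. Since $\Omega$ is a graph
over $\xi$, each such solution is constant. So $\Omega$ is an arc of fixed points.

\emph{Step 7: proof of (b).}
In view of (a), it remains to show that $I$ is a point when
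$\sum_t\alpha_t^{3/2}<\infty$. Suppose that it is not.

We first remove the noise. Starting from $0$ at a deterministic time after which
$\alpha_t\le1$, define $\eta_{t+1}=(1-\alpha_t)\eta_t+Z_{t+1}$. The numbers
$\nu_t=(\E|\eta_t|^2+\alpha_t)^{1/2}$ satisfy
$\nu_{t+1}^2\le(1-\alpha_t)\nu_t^2+(c^2+1)\alpha_t^2$. By concavity of the square
root and $\nu_t\ge\sqrt{\alpha_t}$,
\[
\nu_{t+1}\le\nu_t-\tfrac12\alpha_t\nu_t+\tfrac12(c^2+1)\alpha_t^{3/2}.
\]
Hence $\sum_t\alpha_t\nu_t<\infty$, and $\sum_t\alpha_t|\eta_t|<\infty$ w.p.1. As
$\sum_tZ_t$ converges, $\eta_t$ converges, necessarily to $0$.

The sequence $\hat\theta_t=\theta_t+U_t-\eta_t$ therefore has limit set $\Omega$. By
\eqref{eq:noise} and the local Lipschitz continuity of $f$,
\[
\hat\theta_{t+1}=\hat\theta_t+\alpha_tf(\hat\theta_t)+\hat e_t,\qquad
|\hat e_t|=O(\alpha_t^2+\alpha_t|\eta_t|),\qquad\sum_t|\hat e_t|<\infty.
\]

Put $\hat\xi_t=u^\top\hat\theta_t$. When $\hat\xi_t\in I$, let
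$\tilde w_t=\hat\theta_t-\omega(\hat\xi_t)\in\N^\perp$. Along these times
$\tilde w_t\to0$. The point $\omega(\hat\xi_t)$ is a fixed point in $\K$, so
\eqref{eq:A}--\eqref{eq:p} give
\[
\tilde w_t^\top f(\hat\theta_t)\le-\tfrac{7\sigma}8|\tilde w_t|^2,\qquad
|u^\top f(\hat\theta_t)|\le\tfrac{5\sigma}8|\tilde w_t|,\qquad
|f(\hat\theta_t)|\le3|\tilde w_t|.
\]
Suppose that $t$ is large and $\hat\xi_t,\hat\xi_{t+1}\in I$. Since $\bar w$ is
$1$-Lipschitz,
\begin{align*}
|\hat\xi_{t+1}-\hat\xi_t|&\le\tfrac{5\sigma}8\alpha_t|\tilde w_t|+|\hat e_t|,\\
|\tilde w_{t+1}|
&\le\big(1-\tfrac{7\sigma}8\alpha_t+\tfrac92\alpha_t^2\big)|\tilde w_t|
 +|\hat e_t|+|\hat\xi_{t+1}-\hat\xi_t|
\le\big(1-\tfrac\sigma8\alpha_t\big)|\tilde w_t|+2|\hat e_t|.
\end{align*}
Sum these inequalities over a stretch of time that starts at a large $i$ and during
which $\hat\xi_t$ stays in $I$. The total distance traveled by $\hat\xi_t$ in this
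stretch is at most
\[
5|\tilde w_i|+11\sum_{t\ge i}|\hat e_t|,
\]
which tends to $0$ as $i\to\infty$. But $\hat\xi_t$ has increments tending to $0$ and
accumulates at both endpoints of $I$. It therefore crosses the middle third of $I$
infinitely often, each time without leaving $I$. This is a contradiction.

\emph{Step 8: proof of (c).}
By (a), only uniqueness needs proof. Two fixed points $\theta,\theta'$ form a compact
invariant set, so they lie in $\K$. Write $v=\theta-\theta'=w+\xi u$ and
$s=m_\theta^\top v$. Then $\bA_\theta v+\bp=0$.

If $C\le(1-\gamma)C_0$, then \eqref{eq:N} and \eqref{eq:p} give
\[
\tfrac13(1-\gamma)q^2|v|^2\le\sigma|w|^2+(1-\gamma)s^2\le v^\top\bp
\le\tfrac18(1-\gamma)q^2\sigma|v|^2,
\]
so $v=0$.

If the family is shift-invariant, then $\pi_\theta$ and $\pi_{\theta'}$ differ by at
most $C|w|$ at almost every state. Lemma~\ref{lem:pert} then gives
$|\bp|\le\iota|w|$. Multiplying $\bA_\theta v+\bp=0$ by $u^\top$ yields
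$(1-\gamma)q|s|\le\iota|w|$. Multiplying it by $w^\top$ yields
\[
\sigma|w|^2\le(1-\gamma)|s||w|+\iota|w|^2\le(\iota/q+\iota)|w|^2\le\tfrac\sigma4|w|^2.
\]
So $w=0$, then $s=0$, and finally $\xi=0$.
\end{proof}

We make three remarks on this theorem. First, consider the mixture of uniform
exploration, with weight $\eps$, and the softmax policy with weights proportional to
$\exp(\beta Q_\theta(x,a))$. This family is shift-invariant. Its derivative in a
direction $v$ has $\ell_1$ norm at most $\beta$ times the standard deviation of
$Q_v(x,\cdot)$ under the softmax distribution, so $C\le\beta$. By part (c),
\emph{one fixed inverse temperature $\beta\le C_0$ gives convergence to a unique
fixed point for all discount factors.}

Second, the factor $1-\gamma$ in part (c) has the optimal order. Take one state, two
actions $\pm1$ with rewards $\pm1$, the feature $\phi=1$, and $\eps<1$. Let
$\pi_\theta(\pm1)=(1\pm\operatorname{clip}(C\theta))/2$, where the clipping is to
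$[-1+\eps,1-\eps]$. Here $q=\sigma=\tau=R=1$, and
\[
f(\theta)=\operatorname{clip}(C\theta)-(1-\gamma)\theta.
\]
There is an interval of fixed points if $C=1-\gamma$, and there are three fixed
points if $C>1-\gamma$. Parts (a) and (b) cover both situations whenever
$C\le1/300$.

Third, we compare with the earlier thresholds. The proof of \citet[Theorem~2]{MMR}
bounds the fixed point by a multiple of $1/(1-\gamma)$. It then needs $C$ times this
bound to be smaller than a multiple of $1-\gamma$. \citet{Zou19} need
$\bA_{\theta^*}+\kappa CI$ to be negative definite, where $\kappa$ grows linearly with
a projection radius of at least $|\theta^*|$. When $u\ne0$, we have
$u^\top\bA_{\theta^*}u=-(1-\gamma)q^2$, and \eqref{eq:mean} gives
$|\theta^*|\ge|\E_{\theta^*}[r]|/(1-\gamma)$. If the mean reward stays away from
zero, their condition too forces $C=O((1-\gamma)^2)$.

\section{Discussion}\label{sec:disc}

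Our results need neither finiteness nor compactness of the state space. For {\SARSA}
we assume ergodicity and linear independence for a single policy, and derive the
uniform versions. Theorem~\ref{thm:Q} allows non-monotone step sizes.
Theorems~\ref{thm:bounded} and~\ref{thm:SARSA} assume nonincreasing ones. This is not
listed in the statements of \citet{MMR}, but it is a hypothesis of the result of
\citet{BMP90} on which their proofs rely. The additional summability condition in
Theorem~\ref{thm:SARSA}(b) holds for $\alpha_t=(t+1)^{-p}$ with $2/3<p\le1$. It is
needed only when there is an arc of fixed points.

\subsection{Related Work}

The 2008 version of \citet{MMR} stated convergence of $Q$-learning under
$\Sigma_\pi>\gamma^2\Sigma_\pi^*(\theta)$. The correction introduced the factor
$2(1+\eta)$. Corollary~\ref{cor:one} shows that the original statement is true, even
with a non-strict inequality, and that its constant is optimal. \citet{Chen22} obtain
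finite-sample bounds from a negative drift inequality, which they verify under the
stronger condition $\gamma^2\E[\max_aQ_v(x,a)^2]<\E_\pi[Q_v^2]$ for $v\ne0$.
Theorem~\ref{thm:Q}(b) rests on the same kind of inequality. The main new point is
the converse (c), which makes the threshold exact.

\citet{LeeHe20} and \citet{LeeLim26} analyze finite problems as switching systems.
The latter ask that the joint spectral radius of the matrices associated with all
deterministic policies be less than one. Theorem~\ref{thm:Q}(a) follows their idea,
but involves only the policies that are greedy for some $\theta\in\Theta$, and holds
on general state spaces with Markovian samples. Smoothing a contraction norm to get a
Lyapunov function is a device used by \citet{Chen20}. \citet{MehtaMeyn26} give the
Jacobian $J(\theta)$ and a stability dichotomy for a single nonnegative feature.
\citet{Ghosh20} observed that the stability of off-policy evaluation depends on the
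basis. For a single matrix, the link between definiteness and stability under all
positive definite multipliers goes back to \citet{OS62}.

For {\SARSA}, \citet{Perkins03}, \citet{MMR} and \citet{Zou19} prove convergence in
regimes where the fixed point is unique. Step~3 of our proof is a version of their
argument, with existence obtained from Brouwer's theorem as in \citet{Farias00}.
\citet{Gordon01} proves boundedness when the policy is frozen during each episode.
\citet{Zhang23} prove convergence to a region, with rates, for projected {\SARSA} with
Lipschitz policies on finite spaces. \citet{Meyn24} and \citet{Liu25} prove
boundedness of $Q$-learning under softmax policies whose temperature grows with
$|\theta|$. Theorem~\ref{thm:bounded} needs no freezing, projection or continuity. Its
telescoping step is close in spirit to the worst-case analysis of temporal-difference
learning by \citet{SW96}.

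In policy evaluation, the special role of the constant function is known from
\citet{TVR99}. The identity in \eqref{eq:D} appears in \citet{Ollivier18} and
\citet{LiuOl21}, and the latter use it to confine the dependence on $1-\gamma$ to the
mean of the value function. The indefinite quadratic form in Step~5 is a cone
condition of the type used by \citet{Smith80} to reduce the dimension of limit sets.
We are not aware of an earlier use of such a condition for {\SARSA}.

\subsection{Concluding Remarks}

Several questions remain open. Theorem~\ref{thm:Q} does not decide the single critical
value $\gamma\rho=1$. The threshold $C_0$ is free of $\gamma$, but we have not
optimized its dependence on $q$, $\sigma$ and $\tau$, and it can be small. We have not
determined whether the condition $\sum_t\alpha_t^{3/2}<\infty$ can be dropped when
there is an arc of fixed points. Finally, our results are asymptotic, and do not
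replace the finite-time bounds available under stronger assumptions.

\appendix
\section{Auxiliary Results}

The following lemmas are variants of standard facts, proved here in the form that we
need. Recall that \eqref{eq:tau} implies that $K_\pi$ has a unique invariant
probability and that
\begin{equation}\label{eq:dob}
\|mK_\pi^k\|_1\le2^{-\lfloor k/\tau\rfloor}\|m\|_1
\end{equation}
for every signed measure $m$ of total mass zero. Each regular policy satisfies
\eqref{eq:tau} for some $\tau$.

\begin{lemma}\label{lem:const}
Suppose that some policy is regular. Then all stationary $\eps$-soft policies are
regular, and their invariant measures are mutually absolutely continuous. There are
$n$ and $\lambda>0$ such that \eqref{eq:PE} holds for every $\eps$-soft rule. There
are $\tau$ and $\sigma\in(0,1]$ such that \eqref{eq:tau} and \eqref{eq:sigma} hold for
every stationary $\eps$-soft policy.
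\end{lemma}

\begin{proof}
Let $K$ and $\mu$ belong to a regular policy. Put $p=\eps/|\A|$ and
$\delta_n=\sup_z\|K^n(z,\cdot)-\mu\|_1$. Under an $\eps$-soft rule, the conditional
law of $z_{t+1}$ dominates $pK(z_t,\cdot)$. Hence, for bounded $g\ge0$,
\begin{equation}\label{eq:minor}
\E[g(z_{t+n})\mid\F_t]\ge p^nK^ng(z_t)\ge p^n(\mu g-\delta_n\sup g).
\end{equation}
Taking $g=Q_v^2$ and $n$ large gives \eqref{eq:PE}.

Let $\pi$ be stationary and $\eps$-soft, so that $K_\pi^n\ge p^nK^n$. If
$\delta_n\le1/2$, any two rows of $K_\pi^n$ have common mass at least $p^n/2$.
Iterating gives \eqref{eq:tau}, with $\tau$ independent of $\pi$. Integrating
\eqref{eq:PE} gives $\Sigma_\pi\ge\lambda I$, so $\pi$ is regular.

If $\pi'$ is another such policy and $\mu_\pi(S)=0$, then
$0=\mu_\pi K_\pi^k(S)\ge p^k\mu_\pi K_{\pi'}^k(S)$ for all $k$. Thus
$\mu_\pi K_{\pi'}^k(S)=0$, and letting $k\to\infty$ gives $\mu_{\pi'}(S)=0$.

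Now let $K$ and $\mu$ belong to the uniform policy. For $w\perp\N$, put
\[
g(z)=\int(Q_w(z)-Q_w(z'))^2K(z,dz')\le4|w|^2.
\]
If $\mu g=0$, then $Q_w$ is constant along the stationary chain. So $Q_w=K^kQ_w$
almost everywhere for all $k$, which forces $w\in\N$ and hence $w=0$. Therefore
$\mu g\ge c|w|^2$ on $\N^\perp$ for some $c>0$. By \eqref{eq:minor},
\[
\E_\pi\big[(Q_w(z)-Q_w(z'))^2\big]\ge p\,\mu_\pi g\ge p^{n+1}(c-4\delta_n)|w|^2.
\]
A large $n$ gives \eqref{eq:sigma}.
\end{proof}

The next bound is of the type proved by \citet{Mit05} and used by \citet{Zou19}.

\begin{lemma}\label{lem:pert}
Let $\pi$ and $\pi'$ satisfy \eqref{eq:tau}. Suppose that
$\|\pi(x,\cdot)-\pi'(x,\cdot)\|_1\le d$ for almost every state under $\mu_{\pi'}$.
Then $\|\mu_\pi-\mu_{\pi'}\|_1\le2\tau d$, and the laws of $(z,z')$ under $\E_\pi$ and
$\E_{\pi'}$ are at $\|\cdot\|_1$-distance at most $3\tau d$.
\end{lemma}

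\begin{proof}
The measure $m=\mu_{\pi'}(K_\pi-K_{\pi'})$ has total mass zero and norm at most $d$.
Telescoping gives $\mu_\pi-\mu_{\pi'}=\sum_{k\ge0}mK_\pi^k$, so \eqref{eq:dob} yields
the first bound. Changing the kernel from $z$ to $z'$ adds at most $d$.
\end{proof}

The following averaging lemma uses a solution of Poisson's equation weighted by the
future step sizes, as in the perturbed test function method of \citet{KY03}. A fixed
policy is a special case.

\begin{lemma}\label{lem:avg}
Let the policies $\pi_\theta$ satisfy \eqref{eq:tau} with a common $\tau$, and let
$z_{t+1}$ have law $K_{\theta_t}(z_t,\cdot)$ given $\F_t$. Let $g(\theta,z,z')$ be
bounded, and put $\bar g(\theta)=\E_\theta[g(\theta,z,z')]$. There is a deterministic
square-summable sequence $\bar\alpha_t$, which is $O(\alpha_t)$ if the step sizes are
nonincreasing, such that
\[
\alpha_t\big(g(\theta_t,z_t,z_{t+1})-\bar g(\theta_t)\big)=Z_{t+1}+U_t-U_{t+1}+e_t.
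\]
Here $(Z_t)$ is a martingale difference sequence, and $|Z_{t+1}|+|U_t|\le c\bar\alpha_t$
for a deterministic $c$. Moreover, $e_t=O(\bar\alpha_t^2)$ on every path on which
\begin{equation}\label{eq:slow}
\|g(\theta_{t+1},\cdot)-g(\theta_t,\cdot)\|_\infty
+\sup_x\|\pi_{\theta_{t+1}}(x,\cdot)-\pi_{\theta_t}(x,\cdot)\|_1=O(\alpha_t).
\end{equation}
In particular, $\sum_t\alpha_t(g(\theta_t,z_t,z_{t+1})-\bar g(\theta_t))$ converges on
almost every such path.
\end{lemma}

\begin{proof}
Put $\kappa=2^{-1/\tau}$ and $\bar\alpha_t=\sum_{k\ge0}(k+1)\kappa^k\alpha_{t+k}$. This
sequence is square-summable by Minkowski's inequality, and is $O(\alpha_t)$ for
nonincreasing steps. Also $\alpha_t\le\bar\alpha_t$ and
$\bar\alpha_{t+1}\le\bar\alpha_t/\kappa$. Define
\[
h_t(z)=\int g(\theta_t,z,z')K_{\theta_t}(z,dz')-\bar g(\theta_t),\qquad
\bar K_t=K_{\theta_t}-\mathbf 1\otimes\mu_{\theta_t}.
\]
Since $\mu_{\theta_t}h_t=0$, we have $\bar K_t^kh_t=K_{\theta_t}^kh_t$. By
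\eqref{eq:dob}, $\bar K_t^k$ has norm at most $4\kappa^k$ on bounded functions. So the
functions
\[
\psi_t=\sum_{k\ge0}\alpha_{t+k}\bar K_t^kh_t,\qquad
\psi_t^+=\sum_{k\ge0}\alpha_{t+1+k}\bar K_t^kh_t
\]
are uniformly $O(\bar\alpha_t)$, and $\psi_t=\alpha_th_t+K_{\theta_t}\psi_t^+$. The
decomposition holds with $U_t=\psi_t(z_t)$, $e_t=(\psi_{t+1}-\psi_t^+)(z_{t+1})$, and
\[
Z_{t+1}=\alpha_t\big(g(\theta_t,z_t,z_{t+1})-\bar g(\theta_t)\big)
+\psi_t^+(z_{t+1})-\psi_t(z_t),
\]
which has conditional mean zero.

Under \eqref{eq:slow}, Lemma~\ref{lem:pert} shows that $\bar K_{t+1}-\bar K_t$ and
$h_{t+1}-h_t$ have norm $O(\alpha_t)$. From
\[
\bar K_{t+1}^k-\bar K_t^k=\sum_{j<k}\bar K_{t+1}^j(\bar K_{t+1}-\bar K_t)\bar K_t^{k-1-j}
\]
we get $\|\bar K_{t+1}^kh_{t+1}-\bar K_t^kh_t\|_\infty=O((k+1)\kappa^k\alpha_t)$,
uniformly in $k$. Hence $e_t=O(\alpha_t\bar\alpha_{t+1})=O(\bar\alpha_t^2)$. Finally,
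$\sum_tZ_t$ is an $L^2$-bounded martingale and $U_t\to0$, which gives the last
assertion.
\end{proof}

\begin{lemma}\label{lem:det}
Let $Y_t\ge0$ satisfy $Y_{t+1}\le Y_t-\alpha_tH(Y_t)+e_t$ for large $t$, where
$\sum_te_t$ converges. Suppose that $H:[0,\infty)\to\R$ is nondecreasing, and positive
on $(Y^*,\infty)$ for some $Y^*\ge0$. Then $\limsup_tY_t\le Y^*$.
\end{lemma}

\begin{proof}
Fix $c>Y^*$. If $Y_t>c$ for all large $t$, then $\sum_t\alpha_t=\infty$ forces
$Y_t\to-\infty$. So $Y_j\le c$ for infinitely many $j$. Given a large $t$ with $Y_t>c$,
let $j<t$ be the last such time. Then
\[
Y_t\le c+\alpha_j|H(0)|+\sum_{i=j}^{t-1}e_i.
\]
Since $j\to\infty$ as $t\to\infty$, we obtain $\limsup_tY_t\le c$.
\end{proof}

\end{document}
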